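# A direct proof of a posteriori error estimates for finite element discretizations of boundary control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — We give a short proof of the reliability and efficiency, up to data oscillations, of the residual estimator of Hoppe, Iliash, Iyyunni and Sweilam. The setting is a linear-quadratic elliptic Neumann control problem on a polygon with bilateral control bounds, discretized on shape-regular meshes by linear elements for the states and piecewise constants for the controls. The upper bound follows from the error equations and one scalar inequality, without auxiliary boundary value problems, active sets or an inf-sup construction. The lower bound uses one test function per equation. Its constants involve an upper bound for the cost parameter and the mesh width. The original statement does not list this dependence, and two examples show that it cannot be removed.

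**Keywords:** *a posteriori* error analysis, boundary control, bilateral constraints, residual estimators, data oscillations

## 1. INTRODUCTION

For a single elliptic equation, residual error estimation is textbook material [1,16]. Coercivity bounds the error by the residual, and interpolation and bubble functions compare the residual with computable quantities.

In optimal control, the first step is less immediate because the state, the co-state and the control are coupled. Residual estimators for constrained problems were derived in [7] for distributed controls and in [13] for boundary controls. Hoppe, Iliash, Iyyunni and Sweilam [8] proved upper and lower bounds for bilaterally constrained Neumann controls. Their result includes the co-control and the approximation of the control bounds, and needs no additional regularity. Discontinuous Galerkin variants are treated in [2,11].

Two ways of handling the coupling are in use. The first compares the discrete solution with solutions of auxiliary boundary value problems. It is followed in [8], together with a splitting of the co-control over the active sets, and in abstract form by Kohls, Rösch and Siebert [9]. The second, due to Gaspoz, Kreuzer, Veeser and Wollner [5,6], is the closest to ours. They eliminate the control and prove a nonlinear inf-sup inequality, using a test function built from two solution operators and a tuned parameter. Discrete controls are then restored by a perturbation argument [6, Corollary 3.3]. That corollary is stated for admissible controls and does not include the co-control, so the setting of [8] requires a further step.

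We prove the two main results of [8], Theorems 5.1 and 6.1 there, without either construction. For the upper bound, the two error equations are tested only with the two errors. A single pointwise inequality accounts for both constraints, the discretization of the control and the perturbation of the bounds. For the lower bound, a test function with prescribed moments reproduces all element and edge residuals of an equation at once. This replaces the separate estimates for elements, interior edges and boundary edges. Apart from the optimality conditions, we quote only Clément interpolation and the trace and Poincaré inequalities. Unlike [6], we do not treat general convex constraints or optimize the dependence on the cost parameter.

Several ingredients have precedents. Testing each equation with the error of the other is classical. It is applied to auxiliary solutions in [8, (5.6)] and supplies one summand of the test function in [6, Theorem 2.1]. Lemma 5.1 uses the principle of Crandall and Tartar [4] on monotone maps that commute with the addition of constants. Lemma 6.1 is a variant of Verfürth's bubble technique [16], close to the biorthogonal systems of [10,15]. Our contribution is the shorter argument obtained by combining them.

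Sections 2–4 introduce the problem, its discretization and the estimator. Reliability is proved in Section 5 and efficiency in Section 6. Section 7, which these proofs do not use, shows that the efficiency constants must depend on an upper bound for the cost parameter and the mesh width.

## 2. THE BOUNDARY CONTROL PROBLEM

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal domain whose boundary is the disjoint union of $\Gamma_1$ and $\Gamma_2$. We write $(\cdot,\cdot)_{0,D}$ for the $L^2(D)$ inner product, and $\|\cdot\|_{k,D}$, $|\cdot|_{k,D}$ for the $H^k(D)$ norm and seminorm. For a constant $c\geqslant0$, set

$$V:=\{v\in H^1(\Omega)\mid v|_{\Gamma_2}=0\},\qquad a(w,v):=\int_\Omega(\nabla w\cdot\nabla v+cwv)\,\mathrm dx .$$

We assume that $a(v,v)\geqslant c_0\|v\|_{1,\Omega}^2$ on $V$ for some $c_0>0$. If $c>0$, this holds with $c_0=\min(1,c)$.

The data are $\alpha>0$, $f,y^d\in L^2(\Omega)$, $u^d\in L^2(\Gamma_1)$, and $\psi^{(1)},\psi^{(2)}\in L^\infty(\Gamma_1)$ with $\psi^{(1)}<\psi^{(2)}$ almost everywhere. With

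$$K:=\{w\in L^2(\Gamma_1)\mid\psi^{(1)}\leqslant w\leqslant\psi^{(2)}\text{ a.e.}\},$$

the problem is to minimize

$$J(y,u):=\frac12\|y-y^d\|_{0,\Omega}^2+\frac\alpha2\|u-u^d\|_{0,\Gamma_1}^2 \tag{2.1}$$

over all $(y,u)\in V\times K$ satisfying (2.2a) below. There is exactly one minimizer [12]. It is characterized, with a co-state $p\in V$ and a co-control $\sigma\in L^2(\Gamma_1)$, by

$$a(y,v)=(f,v)_{0,\Omega}+(u,v)_{0,\Gamma_1},\qquad v\in V \tag{2.2a}$$

$$a(p,v)=(y^d-y,v)_{0,\Omega},\qquad v\in V \tag{2.2b}$$

$$\alpha u+\sigma=\alpha u^d+p \tag{2.2c}$$

$$u\in K,\qquad(\sigma,w-u)_{0,\Gamma_1}\leqslant0,\qquad w\in K. \tag{2.2d}$$

The last two conditions say that $u$ is the $L^2$-projection of $u^d+p/\alpha$ onto $K$. Hence, almost everywhere on $\Gamma_1$,

$$u=\Phi\big(\psi^{(1)},\,u^d+p/\alpha,\,\psi^{(2)}\big),\qquad\Phi(t_1,t_2,t_3):=\max\{t_1,\min\{t_2,t_3\}\}. \tag{2.3}$$

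## 3. FINITE ELEMENT APPROXIMATION

Let $\mathscr T_h$ be a conforming, shape-regular triangulation of $\Omega$ that resolves $\Gamma_1$ and $\Gamma_2$. We denote by $\mathscr E_h$ the set of edges that are interior or lie on $\Gamma_1$. The diameters of a triangle $T$ and an edge $E$ are $h_T$ and $h_E$, and $h:=\max_Th_T$.

Let $V_h\subset V$ consist of the continuous piecewise affine functions, and $W_h\subset L^2(\Gamma_1)$ of the edgewise constant ones. The orthogonal projection $M_h:L^2(\Gamma_1)\to W_h$ takes edge means. We put $u_h^d:=M_hu^d$ and denote the elementwise means of $f,y^d$ by $f_h,y_h^d$. The bounds are replaced by arbitrary functions $\psi_h^{(1)}<\psi_h^{(2)}$ in $W_h$, which define

$$K_h:=\{w_h\in W_h\mid\psi_h^{(1)}\leqslant w_h\leqslant\psi_h^{(2)}\}.$$

We do not require $K_h\subset K$.

The discrete problem is to minimize $J$ over $V_h\times K_h$ subject to (3.1a). Its optimality system, with $p_h\in V_h$ and $\sigma_h\in W_h$, is

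$$a(y_h,v_h)=(f,v_h)_{0,\Omega}+(u_h,v_h)_{0,\Gamma_1},\qquad v_h\in V_h \tag{3.1a}$$

$$a(p_h,v_h)=(y^d-y_h,v_h)_{0,\Omega},\qquad v_h\in V_h \tag{3.1b}$$

$$\alpha u_h+\sigma_h=\alpha u_h^d+M_hp_h \tag{3.1c}$$

$$u_h\in K_h,\qquad(\sigma_h,w_h-u_h)_{0,\Gamma_1}\leqslant0,\qquad w_h\in K_h. \tag{3.1d}$$

Projection from $W_h$ onto $K_h$ acts on each edge separately, so

$$u_h=\Phi\big(\psi_h^{(1)},\,u_h^d+M_hp_h/\alpha,\,\psi_h^{(2)}\big). \tag{3.2}$$

## 4. THE RESIDUAL TYPE *A POSTERIORI* ERROR ESTIMATOR

For $v_h\in V_h$ and $E\in\mathscr E_h$, let $[\partial_nv_h]$ be the sum of the outward normal derivatives of $v_h$ from the one or two triangles containing $E$. The element and edge residuals are

$$r_y:=f-cy_h,\qquad j_y:=u_h-[\partial_ny_h],$$

$$r_p:=y^d-y_h-cp_h,\qquad j_p:=-[\partial_np_h],$$

where $u_h$ is read as zero on interior edges. Both $j_y$ and $j_p$ are constant on each edge. With sums over $T\in\mathscr T_h$ and $E\in\mathscr E_h$, define

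$$N(r,j)^2:=\sum_Th_T^2\|r\|_{0,T}^2+\sum_Eh_E\|j\|_{0,E}^2 .$$

The estimator of [8, (4.3)] is then given by

$$\eta^2:=N(r_y,j_y)^2+N(r_p,j_p)^2+\|p_h-M_hp_h\|_{0,\Gamma_1}^2 . \tag{4.1}$$

The data oscillations are

$$\mu_h(u^d):=\|u^d-u_h^d\|_{0,\Gamma_1},\qquad\mu_h(\psi^{(\nu)}):=\|\psi^{(\nu)}-\psi_h^{(\nu)}\|_{0,\Gamma_1},$$

$$osc_h(f):=N(f-f_h,0),\qquad osc_h(y^d):=N(y^d-y_h^d,0).$$

We write $e_y:=y-y_h$, define $e_p,e_u,e_\sigma$ in the same way, and measure the total error by

$$|||z-z_h|||:=\|e_y\|_{1,\Omega}+\|e_p\|_{1,\Omega}+\|e_u\|_{0,\Gamma_1}+\|e_\sigma\|_{0,\Gamma_1}.$$

For $v\in V$, put

$$\langle r,j;v\rangle:=(r,v)_{0,\Omega}+\sum_E(j,v)_{0,E},\qquad\|v\|_h^2:=\sum_Th_T^{-2}\|v\|_{0,T}^2+\sum_Eh_E^{-1}\|v\|_{0,E}^2 .$$

The Cauchy–Schwarz inequality gives

$$|\langle r,j;v\rangle|\leqslant N(r,j)\,\|v\|_h . \tag{4.2}$$

By Green's formula on each triangle,

$$R_y(v):=\langle r_y,j_y;v\rangle=(f,v)_{0,\Omega}+(u_h,v)_{0,\Gamma_1}-a(y_h,v),$$

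$$R_p(v):=\langle r_p,j_p;v\rangle=(y^d-y_h,v)_{0,\Omega}-a(p_h,v).$$

Both functionals vanish on $V_h$ by (3.1a) and (3.1b). Using (2.2a)–(2.2c) and (3.1c), we obtain the error equations

$$a(e_y,v)=R_y(v)+(e_u,v)_{0,\Gamma_1},\qquad v\in V \tag{4.3a}$$

$$a(e_p,v)=R_p(v)-(e_y,v)_{0,\Omega},\qquad v\in V \tag{4.3b}$$

$$\alpha e_u+e_\sigma=e_p+g,\qquad g:=p_h-M_hp_h+\alpha(u^d-u_h^d). \tag{4.3c}$$

## 5. RELIABILITY OF THE ERROR ESTIMATOR

We use the trace inequality $\|v\|_{0,\Gamma_1}\leqslant C\|v\|_{1,\Omega}$ and the standard interpolation estimate [3,14,16]: there is an operator $\Pi_h:V\to V_h$ with

$$\|v-\Pi_hv\|_h\leqslant C\|v\|_{1,\Omega},\qquad v\in V. \tag{5.1}$$

Both constants depend at most on $\Omega$ and the shape regularity. The constraints enter the proof only through the following lemma.

**Lemma 5.1.** *Let $d:=|g|+\alpha\sum_{\nu=1}^2|\psi^{(\nu)}-\psi_h^{(\nu)}|$. Then, almost everywhere on $\Gamma_1$,*

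$$\alpha|e_u|\leqslant|e_p|+d,\qquad-\alpha e_ue_p\leqslant d\,|e_p| . \tag{5.2}$$

**Proof.** The function $\Phi$ is nondecreasing in each argument, and adding a constant to all three arguments adds that constant to its value. Therefore

$$\min_i(t_i-s_i)\leqslant\Phi(t)-\Phi(s)\leqslant\max_i(t_i-s_i),\qquad s,t\in\mathbb R^3 .$$

By (2.3) and (3.2), $\alpha e_u$ thus lies between the smallest and the largest of

$$\alpha(\psi^{(1)}-\psi_h^{(1)}),\qquad e_p+g,\qquad\alpha(\psi^{(2)}-\psi_h^{(2)}).$$

Hence $\min(0,e_p)-d\leqslant\alpha e_u\leqslant\max(0,e_p)+d$, which implies both inequalities. $\square$

**Theorem 5.1.** *Let $(y,p,u,\sigma)$ and $(y_h,p_h,u_h,\sigma_h)$ solve (2.2) and (3.1). There is a constant $C$, depending only on $\alpha$, $c_0$, $\Omega$ and the shape regularity of $\mathscr T_h$, such that*

$$|||z-z_h|||\leqslant C\Big(\eta+\mu_h(u^d)+\sum_{\nu=1}^2\mu_h(\psi^{(\nu)})\Big). \tag{5.3}$$

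**Proof.** Let $e:=|||z-z_h|||$ and let $\rho$ be the sum in parentheses in (5.3). The symbol $\lesssim$ hides constants with the stated dependence. By definition, $\|g\|_{0,\Gamma_1}\leqslant\|d\|_{0,\Gamma_1}\lesssim\rho$. Since $R_y$ and $R_p$ vanish on $V_h$, applying (4.2) to $v-\Pi_hv$ gives

$$|R_y(v)|+|R_p(v)|\lesssim\rho\,\|v\|_{1,\Omega},\qquad v\in V.$$

Coercivity and the trace inequality now yield, in turn,

$$\begin{aligned}
\|e_p\|_{1,\Omega}&\lesssim\rho+\|e_y\|_{0,\Omega}&&\text{by (4.3b) with }v=e_p,\\
\|e_u\|_{0,\Gamma_1}&\lesssim\rho+\|e_p\|_{1,\Omega}&&\text{by (5.2)},\\
\|e_\sigma\|_{0,\Gamma_1}&\lesssim\rho+\|e_p\|_{1,\Omega}+\|e_u\|_{0,\Gamma_1}&&\text{by (4.3c)},\\
\|e_y\|_{1,\Omega}&\lesssim\rho+\|e_u\|_{0,\Gamma_1}&&\text{by (4.3a) with }v=e_y.
\end{aligned}$$

Thus $e\lesssim\rho+\|e_y\|_{0,\Omega}$.

Next, take $v=e_p$ in (4.3a) and $v=e_y$ in (4.3b). The left-hand sides coincide, so the second inequality in (5.2) gives

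$$\|e_y\|_{0,\Omega}^2=R_p(e_y)-R_y(e_p)-(e_u,e_p)_{0,\Gamma_1}\lesssim\rho\,e .$$

Consequently $e\leqslant C(\rho+\sqrt{\rho e})\leqslant(C+C^2/2)\rho+e/2$, which proves (5.3). $\square$

## 6. EFFICIENCY OF THE ERROR ESTIMATOR

For piecewise polynomial residuals, inequality (4.2) is attained, up to a constant, by a test function whose gradient is also controlled.

**Lemma 6.1.** *Let $r$ be affine on each triangle and let $j$ be constant on each $E\in\mathscr E_h$. There is $v\in V$ such that*

$$\langle r,j;v\rangle=N(r,j)^2,\qquad|v|_{1,\Omega}+\|v\|_h\leqslant C\,N(r,j), \tag{6.1}$$

*where $C$ depends only on the shape regularity of $\mathscr T_h$.*

**Proof.** On a triangle $T$ with barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$, consider the six-dimensional space

$$X(T):=\operatorname{span}\{\lambda_1\lambda_2,\lambda_2\lambda_3,\lambda_3\lambda_1\}\oplus\lambda_1\lambda_2\lambda_3P_1(T).$$

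Assign to $v\in X(T)$ its three edge means $m_E(v)$ and its $L^2$-projection $Q_Tv$ onto $P_1(T)$. If the edge means vanish, then $v=\lambda_1\lambda_2\lambda_3q$ with $q\in P_1(T)$. If also $Q_Tv=0$, then $\int_T\lambda_1\lambda_2\lambda_3q^2\,\mathrm dx=0$, so $v=0$. The assignment is therefore a bijection onto $\mathbb R^3\times P_1(T)$. It commutes with affine maps, so equivalence of norms on a reference triangle and scaling give

$$|v|_{1,T}^2+h_T^{-2}\|v\|_{0,T}^2+\sum_{E\subset\partial T}h_E^{-1}\|v\|_{0,E}^2\leqslant C\Big(h_T^{-2}\|Q_Tv\|_{0,T}^2+\sum_{E\subset\partial T}m_E(v)^2\Big). \tag{6.2}$$

Set $j:=0$ on $\Gamma_2$ and define $v|_T\in X(T)$ by

$$Q_Tv=h_T^2\,r|_T,\qquad m_E(v)=h_E\,j|_E,\quad E\subset\partial T.$$

On each edge, $v$ is a multiple of the quadratic vanishing at the two endpoints, and so is determined by its mean. Hence $v$ is continuous and vanishes on $\Gamma_2$, that is, $v\in V$. By construction,

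$$(r,v)_{0,T}=h_T^2\|r\|_{0,T}^2,\qquad(j,v)_{0,E}=m_E(v)^2=h_E\|j\|_{0,E}^2 .$$

Summing these identities and the bounds (6.2) proves (6.1). $\square$

**Theorem 6.1.** *Let $(y,p,u,\sigma)$ and $(y_h,p_h,u_h,\sigma_h)$ solve (2.2) and (3.1), and let $L\geqslant\max(\alpha,h)$. There is $\gamma>0$, depending only on $c$, $L$ and the shape regularity of $\mathscr T_h$, such that*

$$|||z-z_h|||^2\geqslant\gamma\eta^2-\big(\mu_h^2(u^d)+osc_h^2(f)+osc_h^2(y^d)\big). \tag{6.3}$$

**Proof.** Now $\lesssim$ hides constants depending only on $c$, $L$ and the shape regularity. In particular, $\|v\|_{0,\Omega}+\|v\|_{0,\Gamma_1}\lesssim\|v\|_h$.

Let $v$ be given by Lemma 6.1 for the pair $(f_h-cy_h,j_y)$, and put $N_y:=N(f_h-cy_h,j_y)$. By (4.3a), (4.2) and (6.1),

$$\begin{aligned}
N_y^2&=a(e_y,v)-(e_u,v)_{0,\Gamma_1}-(f-f_h,v)_{0,\Omega}\\
&\lesssim\big(\|e_y\|_{1,\Omega}+\|e_u\|_{0,\Gamma_1}+osc_h(f)\big)N_y .
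\end{aligned}$$

Likewise, let $w$ be given by the lemma for $(y_h^d-y_h-cp_h,j_p)$, and put $N_p:=N(y_h^d-y_h-cp_h,j_p)$. By (4.3b),

$$\begin{aligned}
N_p^2&=a(e_p,w)+(e_y,w)_{0,\Omega}-(y^d-y_h^d,w)_{0,\Omega}\\
&\lesssim\big(\|e_p\|_{1,\Omega}+\|e_y\|_{0,\Omega}+osc_h(y^d)\big)N_p .
\end{aligned}$$

Since $N(r_y,j_y)\leqslant N_y+osc_h(f)$ and $N(r_p,j_p)\leqslant N_p+osc_h(y^d)$, the first two terms of (4.1) are controlled.

For the third term, apply the orthogonal projection $I-M_h$ to (4.3c). It leaves $g$ unchanged, so

$$p_h-M_hp_h=(I-M_h)(\alpha e_u+e_\sigma-e_p)-\alpha(u^d-u_h^d).$$

For an edge $E\subset\Gamma_1$ of a triangle $T$, the scaled trace and Poincaré inequalities give $\|(I-M_h)e_p\|_{0,E}\lesssim h_E^{1/2}|e_p|_{1,T}$. Therefore

$$\|p_h-M_hp_h\|_{0,\Gamma_1}\lesssim|||z-z_h|||+\mu_h(u^d).$$

Altogether, $\eta\lesssim|||z-z_h|||+\mu_h(u^d)+osc_h(f)+osc_h(y^d)$. Squaring yields (6.3). $\square$

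## 7. THE CONSTANTS IN THE LOWER BOUND

In [8, Theorem 6.1], the lower bound is stated with a factor $\varkappa$ in front of the oscillations, and $\gamma,\varkappa$ are said to depend only on $c$ and the shape regularity. Theorem 6.1 gives exactly this when, say, $\alpha\leqslant1$ and $h\leqslant1$. The two examples below show that neither the bound on $h$ nor the bound on $\alpha$ can be omitted, whatever the value of $\varkappa$.

In both examples $\Omega$ is a square with lower side $\Gamma_1$, and

$$c=1,\qquad u^d=0,\qquad\psi^{(1)}=\psi_h^{(1)}=-1,\qquad\psi^{(2)}=\psi_h^{(2)}=1 .$$

**Example 1 (large mesh width).** Let $\Omega=(0,\ell)^2$, $\ell\geqslant1$, be cut into two triangles, and take $\alpha=1$, $f=1$, $y^d=0$. Then $V_h=\{0\}$, the discrete solution and all oscillations vanish, and $\eta=\sqrt2\,\ell^2$.

Integration in the vertical direction gives $\|v\|_{0,\Gamma_1}\leqslant\|v\|_{1,\Omega}$ on $V$. From $|u|\leqslant1$ and (2.2) we get

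$$\|u\|_{0,\Gamma_1}\leqslant\ell,\qquad\|y\|_{1,\Omega}\leqslant2\ell,\qquad\|p\|_{1,\Omega}\leqslant2\ell,\qquad\|\sigma\|_{0,\Gamma_1}\leqslant3\ell .$$

Thus $|||z-z_h|||\leqslant8\ell$, and $\gamma$ cannot be independent of $\ell$.

**Example 2 (large cost parameter).** Let $\Omega=(0,1)^2$, $f=0$, and

$$p^0:=\sin(\pi x_1)\cos(\pi x_2/2),\qquad y^d:=(1+5\pi^2/4)\,p^0 ,$$

so that $a(p^0,v)=(y^d,v)_{0,\Omega}$ for $v\in V$.

For $H=2^{-k}$, $k\geqslant2$, stack on $\Gamma_1$ one row of squares of each side length $H,H/2,\dots,H^2$. Fill the rest of $\Omega$ with squares of side $H^2$. Join the centre of each square to all vertices on its boundary. The resulting triangulations are conforming and uniformly shape regular. All triangles have diameter at most $H$, and those outside the strip $x_2\leqslant2H$ have diameter at most $H^2$.

Let $p_h^0\in V_h$ be the Galerkin approximation of $p^0$. Céa's lemma and the usual interpolation estimates give, with $C$ independent of $H$,

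$$\|p^0-p_h^0\|_{1,\Omega}\leqslant CH^{3/2},\qquad osc_h(y^d)\leqslant CH^2 .$$

The other oscillations vanish. The edges on $\Gamma_1$ have length $H$, and $\partial_1p^0\geqslant\pi/\sqrt2$ on $[0,1/4]\times\{0\}$. Hence $\|(I-M_h)p^0\|_{0,\Gamma_1}\geqslant H/C$.

Fix $H$ and let $\alpha\to\infty$. Comparison with the zero control shows that $\alpha\|u\|_{0,\Gamma_1}^2$ and $\alpha\|u_h\|_{0,\Gamma_1}^2$ are at most $\|y^d\|_{0,\Omega}^2$. Therefore $u,u_h\to0$ in $L^2(\Gamma_1)$, and $y,y_h\to0$, $p\to p^0$, $p_h\to p_h^0$ in $V$. By (2.2c), (2.3) and their discrete counterparts, for $\alpha\geqslant1$,

$$|\sigma|=(|p|-\alpha)_+\leqslant|p-p^0|,\qquad|\sigma_h|=(|M_hp_h|-\alpha)_+ ,$$

so both co-controls tend to zero. It follows that

$$\lim_{\alpha\to\infty}|||z-z_h|||\leqslant CH^{3/2},\qquad\liminf_{\alpha\to\infty}\eta\geqslant\|(I-M_h)p_h^0\|_{0,\Gamma_1}\geqslant H/C-CH^{3/2}.$$

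Constants $\gamma,\varkappa$ independent of $\alpha$ and $H$ would imply $H^2=O(H^3)$ as $H\to0$, which is false.
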